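# THE COST OF LINEARIZING DISCRETE GEOMETRIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

## Abstract

A geometric program is termed discrete if some of its variables must be integers. It is shown that, for rational data, deciding whether the constraints of such a program can be met exactly is complete for nondeterministic exponential time. This remains true if only two variables are discrete, the others being continuous, and no posynomial has more than two terms. It also remains true if all variables are discrete and all constraints are monomial, although the constraints are then linear in the logarithms. It follows, with no unproved hypothesis, that Duffin's linearization has no efficient exact extension to discrete programs. A program of length $L$ can be converted in time $2^{L^{O(1)}}$ to a mixed-integer linear program which is consistent if and only if the original is. For some $\gamma>0$ this cannot always be done in time $2^{O(L^\gamma)}$.

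## 1. Introduction

Duffin [1] proved that a superconsistent geometric program with an attained minimum can be condensed to a monomial program with the same minimum. Taking logarithms turns the monomial program into a linear program. From this he derived a duality theory without a gap. Many design problems also require some variables to be integers [2]. The question treated here is how much of the linearization survives that requirement.

Two examples in Section 7 show that Duffin's statements fail as they stand. The main results show that no other efficient construction can take their place. Theorem 1 states that exact consistency is hard for NEXP, nondeterministic exponential time, with **two** discrete variables and an unrestricted number of continuous ones. Theorem 2 gives the same conclusion for systems of the relations
$$t_1=2,\qquad t_it_j=t_k,\qquad t_i\le t_j$$
in positive integers. Conversely, Theorem 3 places the general problem in NEXP, with rational exponents and without bounds on the variables. Theorem 4 draws the consequences for linearization and duality. The hard programs involve numbers with exponentially many digits, and no lower bound is claimed when the constraints may be violated by a fixed tolerance.

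For comparison, mixed-integer linear programming is in NP, and Lenstra [3] solved it in polynomial time for a fixed number of integer variables. Semialgebraic programs which are convex in the integer variables themselves can be solved in deterministic exponential time, by Khachiyan and Porkolab [4]. For discrete geometric programs I know of no earlier lower bound beyond NP-hardness.

The closest results are two recent NEXP-completeness theorems. One concerns linear arithmetic with divisibility [5]. The other concerns linear inequalities together with relations $x\le yz$ [6]. Both problems allow arbitrary linear inequalities, whereas a geometric program has no constraint of the form $z\le x+y$. The systems of Theorem 2 contain no addition at all.

Several ideas are borrowed. Manders and Adleman [7] used high powers of small primes to prove NP-completeness for an equation in two unknowns. The storage of long sums in the digits of a quickly computed number is found in [8] and [9]. Etessami and Yannakakis [10] computed a number together with its complement. J. Robinson [11] defined addition from multiplication and the successor function; in Section 5 the successor function is not given. The separation of bounded from unbounded variables in Section 6 follows [12] and [6].

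## 2. Definition of discrete geometric programs.

**Discrete Program D.** Minimize $g_0(t)$ over $t=(t_1,\dots,t_m)$ subject to

$$t_j>0\quad(j=1,\dots,m),\qquad g_k(t)\le 1\quad(k\ge1), \tag{1}$$

$$t_j \text{ is an integer for } j\in J. \tag{2}$$

There are finitely many functions $g_k$. Each is a posynomial, that is, a finite sum of terms
$$u_i(t)=c_i\,t_1^{a_{i1}}\cdots t_m^{a_{im}},\qquad c_i>0 .$$

The coefficients and exponents are rational numbers written in binary, and $L$ is the total length of the data. The program is *consistent* if some point satisfies (1) and (2). A bound on $g_0$ can be adjoined as a constraint, so attention is confined to consistency. The program is *monomial* if each $g_k$ has one term. An equation between monomials counts as two constraints.

NEXP is the class of languages accepted by nondeterministic machines in time $2^{n^{O(1)}}$, where $n$ is the input length. Hardness refers to polynomial-time many-one reductions. The distance from a real number $x$ to the nearest integer is written $\|x\|$.

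The reductions start from a theorem of Papadimitriou and Yannakakis [13]: it is NEXP-complete to decide whether a graph is 3-colorable, when its vertices are the binary words of a given length and adjacency is given by a Boolean circuit $w$.

**Lemma 1.** With each such $w$ one can associate a system

$$\sum_{i=1}^{\ell} e_{ij}\,\xi_i=1,\qquad j=1,\dots,\ell, \tag{3}$$

which is solvable in non-negative integers if and only if the graph is 3-colorable. If solvable, it has a solution in zeros and ones. The binary number $\ell$ is computable from $w$, and $e_{ij}\in\{0,1\}$ from $(w,i,j)$, in polynomial time. Moreover $\ell$ may be assumed to exceed any fixed constant.

*Proof.* For each vertex $v$ write $\xi_{v1}+\xi_{v2}+\xi_{v3}=1$. For each pair of vertices $v,v'$ and each color $c$ introduce an unknown $\xi_{vv'c}$. Write $\xi_{vc}+\xi_{v'c}+\xi_{vv'c}=1$ if the vertices are adjacent, and $\xi_{vv'c}=1$ otherwise. The solutions correspond to the colorings. Finally repeat an equation and adjoin unused unknowns to obtain a square system of the required size. ∎

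## 3. Binomial sums.

A *scheme* is a list of instructions which starts from the number $1/2$ and at each step adds or multiplies two numbers already obtained. Its *value* is the last number. By repeated squaring, a scheme for $2^e$ can be written in polynomial time from the binary integer $e$, of either sign. This section shows that schemes can approximate, modulo one, certain sums with exponentially many terms.

A function $f$ of a binary word $u$ is termed a *binomial sum* if

$$f(u)=\sum_y \sigma\,2^{h}\prod_{\nu=1}^{s}\binom{a_\nu}{b_\nu}. \tag{1}$$

Here $s$ is fixed, and $y$ runs through the binary words of a length given by a polynomial in the length of $u$. The integers $\sigma\in\{0,1,-1\}$, $h$, $a_\nu\ge0$, $b_\nu\ge 0$ are computable in binary from $(u,y)$ in polynomial time. The word $u$ may encode several arguments. Integer arguments are always written in binary.

Binomial sums are closed under the following operations:

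* substitution of arguments computable in polynomial time;
* the sum, difference or product of two functions;
* summation over indices of polynomial length, restricted by a condition testable in polynomial time.

To see this, incorporate the additional indices in $y$ and use $\sigma$ to discard unwanted terms. It is also evident from (1) that

$$2^{\mu}f(u)\ \text{is an integer},\qquad |f(u)|\le 2^{\mu}, \tag{2}$$

where $\log_2\mu$ is a suitable polynomial in the length of $u$.

A real function $\varphi(u)$ is termed *approximable* if there is a binomial sum $f(u,P)$ with $|f(u,P)-\varphi(u)|\le2^{-P}$ for all integers $P\ge0$. Approximable functions have the same closure properties. Indeed (2), with $P=0$, bounds their size. The error in a product or a long sum is therefore controlled by increasing $P$ by an integer of polynomial length.

**Lemma 2.** The functions $r^{-k}$, for integers $r,k\ge1$, and $\binom Dk^{-1}$, for integers $0\le k\le D$, are approximable.

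*Proof.* Let $Z$ be the power of two with $Z/2<r\le Z$, and put $\rho=Z-r$. Then

$$r^{-k}=\sum_{i\ge0}\binom{k+i-1}{i}Z^{-k-i}\rho^i,\qquad 
\rho^i=\sum_{j=0}^i(-1)^{i-j}\binom ij\binom{\rho j}{i}. \tag{3}$$

The second formula is the $i$-th difference of $\binom{\rho x}{i}$, a polynomial of degree at most $i$ in which $x^i$ has coefficient $\rho^i/i!$. Since $\rho/Z<1/2$, the terms with $i>I$ in the first series total at most
$$(2/3)^I\sum_{i\ge0}\binom{k+i-1}{i}(3/4)^i=(2/3)^I4^k .$$
This is at most $2^{-P}$ for $I=2(P+2k)$. The truncated series is a binomial sum by (3).

The second assertion follows from the first and the identity
$$\binom Dk^{-1}=(D+1)\int_0^1x^k(1-x)^{D-k}dx=\binom{D+1}{1}\sum_{j=0}^{D-k}\binom{D-k}{j}\frac{(-1)^j}{k+j+1}.\qquad ∎$$

**Lemma 3.** Let $f$ be a binomial sum. Given $u$ and $P$, one can write in polynomial time a scheme whose value $\beta$ satisfies $\|\beta-f(u)\|\le2^{-P}$.

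*Proof.* For the given $u$, construct a circuit of NAND gates with input $y$. Let it compute a bit indicating $\sigma\ne0$, a bit indicating $\sigma=-1$, and the binary digits of $h$, $a_\nu$, $b_\nu$. Represent $h$ as a difference of two non-negative integers.

A gate with input bits $v',v''$ has the correct output bit $v$ exactly when
$$v'+v''+2v-v^*-2=0$$
for some bit $v^*$, and this bit is unique. Take these equations together with the equation stating $\sigma\neq0$. Their left sides are integers of absolute value less than 4. Multiplying them by distinct powers of 4 and adding therefore gives one equivalent equation

$$\sum_{j\ge1}\kappa_jv_j=\kappa_0 \tag{4}$$

in bits $v_1,v_2,\dots$. Its solutions correspond one to one with the words $y$ for which $\sigma\ne0$. Number the bits so that $\sigma=(-1)^{v_1}$ on these solutions. There we also have
$$h=\sum h_jv_j,\qquad a_\nu=\sum a_{\nu j}v_j,\qquad b_\nu=\sum b_{\nu j}v_j,$$
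with known integer coefficients and $a_{\nu j},b_{\nu j}\ge0$.

Introduce indeterminates $T,U_1,\dots,U_s$ and put

$$M_j=2^{h_j}T^{\kappa_j}\prod_\nu(1+U_\nu)^{a_{\nu j}}U_\nu^{-b_{\nu j}},\qquad A=T^{-\kappa_0}\prod_{j\ge2}(1+M_j). \tag{5}$$

Expansion shows that $f(u)$ is the constant term of $A(1-M_1)$. Choose an integer $W$ of polynomial length which exceeds the absolute value of every exponent in this expansion. The substitution $U_\nu=T^{W^\nu}$ then preserves the constant term. It gives a Laurent polynomial $\sum\phi_iT^i$ with $\phi_0=f(u)$.

Let $g=\sum_j(1+|h_j|+\sum_\nu a_{\nu j})$. Then each $2^g\phi_i$ is an integer and $\sum|\phi_i|\le2^g$. Set $T=2^{g+P}$. The terms with $i>0$ become integers, and those with $i<0$ total at most $2^{-P}$ in absolute value. Thus

$$\|A-AM_1-f(u)\|\le2^{-P}. \tag{6}$$

By (5) and repeated squaring, $A$ and $AM_1$ have schemes of polynomial length. If the latter has $k$ steps, then $2^{2^k}AM_1$ is an integer. Hence
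$$\beta=A+(2^{2^k}-1)AM_1=A+AM_1\prod_{i=0}^{k-1}(1+2^{2^i})$$
differs from $A-AM_1$ by an integer. The last expression provides the required scheme. ∎

## 4. Programs with two discrete variables.

The hard instance is first expressed by four monomial constraints whose coefficients are given by schemes.

**Lemma 4.** From the circuit $w$ one can compute, in polynomial time, a power of two $D$ in binary and schemes for $\beta_1,\dots,\beta_4$ with the following property. The graph is 3-colorable if and only if there are positive integers $X,Y$ such that

$$\beta_1\le X\le\beta_2,\qquad \beta_3X^D\le Y\le\beta_4X^D. \tag{1}$$

*Proof.* The system of Lemma 1 will be expressed (a) by a sum of fractions, (b) by a polynomial modulo one, and (c) by a single power modulo one.

(a) Let $\mathcal P_i$ be the set of primes between $(\ell+i)^3$ and $(\ell+i+1)^3$. Let $\mathcal Q_j$ be the set of primes between $(2\ell+j)^3$ and $(2\ell+j+1)^3$. Here $1\le i,j\le\ell$. Ingham [14] proved that there is a prime between any two sufficiently large consecutive cubes, so these sets may be assumed non-empty. Below, $p$ runs through the union of the $\mathcal P_i$ and $q$ through the union of the $\mathcal Q_j$. Write $e(p,q)=e_{ij}$ for $p\in\mathcal P_i$ and $q\in\mathcal Q_j$.

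Let $R$ be the least power of two exceeding $(3\ell+1)^3$, and put
$$E=R^2,\qquad K=2ER,\qquad D=RK^2,\qquad H=2^E,\qquad \varepsilon=\frac1{16H}.$$
The integers $E,K,D$ have polynomial length. A product of distinct primes below $R$ is at most $R^R\le H$.

For an integer $x$ define

$$S(x)=\sum_q\frac{n_q(x)}q,\qquad n_q(x)=\sum_{p\mid x}e(p,q)-1. \tag{2}$$

Each $q$ exceeds the number of primes $p$, so $|n_q(x)|<q$. Since the $q$ are distinct primes, $S(x)$ is an integer only if every $n_q(x)$ vanishes. In that case the system of Lemma 1 is solved by letting $\xi_i$ be the number of primes of $\mathcal P_i$ dividing $x$. Conversely, given a solution in zeros and ones, let $x$ be the product of one prime from each $\mathcal P_i$ with $\xi_i=1$. Then all $n_q(x)$ vanish. Consequently

$$\begin{aligned}&S(x)=0\ \text{ for some integer }0\le x\le H,&&\text{if the graph is 3-colorable;}\\ &\|S(x)\|\ge1/H=16\varepsilon\ \text{ for all integers }x,&&\text{if it is not.}\end{aligned} \tag{3}$$

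(b) Put
$$\theta_{pq}=\frac{1-p^{-2E(q-1)}}q,\qquad G_p(x)=\bigl(1-x^{(p-1)K}\bigr)^K .$$
By Fermat's theorem, $p^K\theta_{pq}$ is an integer. Modulo $p^K$, the value $G_p(x)$ is $1$ if $p\mid x$ and, again by Fermat's theorem, $0$ otherwise. Define

$$F(x)=\sum_{p,q}e(p,q)\theta_{pq}G_p(x)-\sum_q\frac1q=\sum_{k=0}^D\alpha_kx^k. \tag{4}$$

Replacing each $G_p(x)$ by its residue $0$ or $1$ changes $F(x)$ by an integer. Also $|\theta_{pq}-1/q|\le H^{-2}$. Hence for every integer $x$

$$\|F(x)-S(x)\|\le R^2H^{-2}\le\varepsilon. \tag{5}$$

Primality is testable in polynomial time [15]. On expanding $G_p$ by the binomial theorem, it follows from Lemma 2 and the closure properties that $\alpha_k/\binom Dk$ is an approximable function of $(w,k)$.

(c) There is therefore a binomial sum $\gamma_k$, a function of $(w,k)$, with

$$\Bigl|\gamma_k-\alpha_k\Big/\binom Dk\Bigr|\le\varepsilon(1+H)^{-D}. \tag{6}$$

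The precision $P=E+4+D(E+1)$ suffices here, and it has polynomial length. Choose $\mu$ of polynomial length so that every $2^\mu\gamma_k$ is an integer and $|\gamma_k|\le2^\mu$. Choose a power of two $N$, with exponent of polynomial length, such that

$$N\ge\varepsilon^{-1}(D+1)2^\mu(1+H)^D. \tag{7}$$

Then $c^*=\sum_k\gamma_kN^{k-D}$ is a binomial sum in $w$. For an integer $0\le x\le H$ consider
$$c^*(N+x)^D=\sum_{k=0}^D\sum_{j=0}^D\gamma_k\binom DjN^{k-j}x^j .$$
The terms with $j<k$ are integers. Those with $j=k$ sum to within $\varepsilon$ of $F(x)$, by (6). Those with $j>k$ total at most $\varepsilon$ in absolute value, by (7).

Put $\eta=4\varepsilon N^{-D}$, which is a power of two. Lemma 3 supplies a scheme for a positive number $\beta_3$ with $\|\beta_3-(c^*-\eta)\|\le\varepsilon(2N)^{-D}$. Put $c=\beta_3+\eta$ and $X=N+x$. Since $X$ is an integer not exceeding $2N$, we have $\|(c-c^*)X^D\|\le\varepsilon$. Adding the four errors gives

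$$\|cX^D-S(x)\|\le4\varepsilon. \tag{8}$$

Finally let $\beta_1=N$, $\beta_2=N+H$ and $\beta_4=\beta_3+2\eta$. Then (1) says that $0\le x\le H$ and $|Y-cX^D|\le\eta X^D$. Since $N\ge2DH$, we have $(1+H/N)^D\le2$, and so
$$4\varepsilon\le\eta X^D\le8\varepsilon .$$
If the graph is 3-colorable, (3) and (8) give an $X$ in the range with $\|cX^D\|\le4\varepsilon$. The integer $Y$ nearest to $cX^D$ then satisfies (1). If it is not, they give $\|cX^D\|\ge12\varepsilon$ throughout the range, and (1) has no solution. ∎

**Theorem 1.** Consistency of program D is NEXP-hard even if exactly two variables are discrete, each posynomial has at most two terms, each coefficient is $1$ or $1/2$, and each exponent is an integer between $-2$ and $2$. The number of continuous variables is not restricted.

*Proof.* It remains to produce the coefficients in (1) by posynomial constraints on continuous variables.

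First, the value of a scheme can be written as $2^ez$, where $e\ge0$ is an integer of polynomial length and $z$ is obtained from $1/2$ by polynomially many products and arithmetic means. This follows step by step from
$$2^ez\cdot2^{e'}z'=2^{e+e'}zz',\qquad 2^ez+2^{e'}z'=2^{e+1}\,\frac{z+2^{e'-e}z'}2\quad(e\ge e').$$
Negative powers of two are formed by repeated squaring. Hence each $\beta_i$ is a quotient $(z/2)/2^{-e-1}$ of two numbers obtained by products and means. All such numbers lie strictly between 0 and 1.

For each number in these computations introduce two positive variables $z,\bar z$. Impose $z+\bar z\le1$ and the appropriate line of the following list:

$$\begin{array}{lll}
\text{the number }1/2:& z\ge\tfrac12,&\bar z\ge\tfrac12;\\[2pt]
\text{the product of }z',z'':& z\ge z'z'',&\bar z\ge\bar z'+z'\bar z'';\\[2pt]
\text{the mean of }z',z'':& z\ge\tfrac12z'+\tfrac12z'',&\bar z\ge\tfrac12\bar z'+\tfrac12\bar z''.
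\end{array} \tag{9}$$

Division by the left sides gives posynomial constraints of the stated kind. If $z'+\bar z'=z''+\bar z''=1$, then the two lower bounds in each line add up to 1, so both hold with equality. By induction the constraints have exactly one solution, and in it each $z$ has its intended value.

The power $X^D$ is obtained from $\log_2D$ continuous variables by the equations $X_0=X$ and $X_{i+1}=X_i^2$. Now (1) consists of four monomial constraints, and only $X$ and $Y$ are required to be integers. ∎

## 5. Monomial programs.

A continuous monomial program is a linear program in the logarithms. For discrete variables, however, monomial constraints can simulate both addition and multiplication over a long range. The first step is to generate large consecutive integers.

**Lemma 5.** Let $a\ge2$ be an integer and $b=a+1$. The only positive integer $c$ satisfying

$$ac\le b^2,\qquad b^3\le ac^2 \tag{1}$$

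is $c=a+2$. For this value, $ac$ and $b^2$ are consecutive integers.

*Proof.* The first inequality gives $c\le a+2+1/a$, and the second gives $c>b$. For $c=a+2$ we have $b^2-ac=1$ and $ac^2-b^3=a^2+a-1>0$. ∎

**Lemma 6.** Let $\Sigma$ be a finite system of equations of the forms $x=1$, $x+y=z$, $xy=z$. One can write in polynomial time a system $\Sigma'$ of inequalities between products of variables, with two distinguished variables $a,b$, such that the following holds. Let $B\ge400$ be an integer and fix $a=B-1$, $b=B$.

(i) If $\Sigma$ is solvable in integers between $0$ and $B/400$, then $\Sigma'$ is solvable in positive integers.

(ii) If $\Sigma'$ is solvable in positive integers, then $\Sigma$ is solvable in non-negative integers.

*Proof.* Enlarge $\Sigma$ by an unknown equal to 1. For each equation $xy=z$ also adjoin unknowns $s=x+y$ and $s'=z+1$. A solution as in (i) extends to one bounded by $B/200$.

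Two applications of Lemma 5 provide variables which are forced to have the values
$$N=B^2-1,\qquad N_1=N+1,\qquad N_2=N+2 .$$
Represent each unknown $x$ by an integer variable $X=N+x$, and impose

$$N\le X,\qquad aX^{128}\le bN^{128}. \tag{2}$$

By Bernoulli's inequality, (2) implies $0\le x\le(B+1)/128\le B/100$. Conversely (2) holds if $0\le x\le B/200$, for then $128x/N\le1/B\le\log(b/a)$. Under (2) each $X$ lies between $N$ and $1.01N$, and a product of two unknowns is at most $N/100$.

For $0<\tau\le1$ and $\rho>0$ consider the test

$$(1+\tau)^{-1}\le\rho^2\le1+\tau. \tag{3}$$

It holds if $|\rho-1|\le\tau/4$ and fails if $|\rho-1|\ge3\tau/4$.

Represent the equation $x=1$ by $X=N_1$.

Represent $x+y=z$ by (3) with $\rho=XY/(NZ)$ and $1+\tau=N_1/N$. Here
$$XY-NZ=N(x+y-z)+xy .$$
The absolute value of this number is at most $0.01N$ if $x+y=z$, and at least $0.99N$ otherwise. Since $N^2\le NZ\le1.01N^2$ and $\tau=1/N$, the test is equivalent to $x+y=z$.

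Represent $xy=z$ by (3) with $\rho=XYS'/(ZN_1S)$ and $1+\tau=N_1^2/(NN_2)$. The tests for addition have forced $S=N+x+y$ and $S'=N+z+1$. Thus $XY=NS+xy$ and $ZN_1=NS'+z$, and so
$$XYS'-ZN_1S=(xy-z)S'+z(s'-s).$$
The absolute value is at most $0.01N$ if $xy=z$, and at least $0.99N$ otherwise. Now $N^3\le ZN_1S\le1.04N^3$ and $\tfrac12N^{-2}\le\tau\le N^{-2}$. Hence the test is equivalent to $xy=z$.

Clearing denominators in these constraints gives $\Sigma'$. ∎

**Theorem 2.** It is NEXP-hard to decide whether a system of relations of the forms

$$t_1=2,\qquad t_it_j=t_k,\qquad t_i\le t_j \tag{4}$$

is solvable in positive integers. In particular, consistency is NEXP-hard for monomial programs in which all variables are discrete.

*Proof.* Carry out the schemes of Lemma 4 with a separate integer numerator and denominator at each step. Form $X^D$ by repeated squaring, clear denominators in the four inequalities, and add non-negative slack unknowns. This gives a system $\Sigma$ of polynomial size which is solvable in non-negative integers exactly when the graph is 3-colorable.

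In any solution $X\le\beta_2$ and $Y\le\beta_4\beta_2^D$. Every other unknown is bounded by a number obtained from $1,X,Y$ by polynomially many sums and products. Thus all unknowns are at most $2^{2^k}$ for a known $k\ge4$ of polynomial magnitude.

With $t_1=2$, the constraints $t_1^3\le a^2$, $a^3\le t_1^5$, $b=t_1^2$ force $(a,b)=(3,4)$. Applying Lemma 5 $k$ times produces the pair $(B-1,B)$ with $B=4^{2^k}\ge400\cdot2^{2^k}$. Use this pair in Lemma 6. The resulting system is solvable exactly when $\Sigma$ is. Naming each partial product by a new variable brings it to the form (4). ∎

## 6. Consistent programs.

The matching upper bound rests on an estimate for the size of some consistent point. A quantity is termed *moderate* if it is at most $2^{L^{O(1)}}$. Standard size bounds for rational linear systems and the Hermite normal form [16] are used, together with two theorems of Basu, Pollack and Roy [17, Theorems 1.3.1 and 4.1.2].

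These theorems concern a formula over the reals with $k$ variables in all and $s$ integer polynomials, of degree at most $d\ge2$ and coefficient length at most $\tau$.

* **(R1)** A block of existential quantifiers can be eliminated in time $\tau^{O(1)}(sd)^{O(k^2)}$. The resulting polynomials have degree $d^{O(k)}$ and coefficient length $\tau d^{O(k^2)}$.
* **(R2)** A non-empty set defined by strict polynomial inequalities contains a rational point of length $\tau d^{O(k)}$.

Let $\nu$ be a common denominator of the exponents. The substitution $t_j=s_j^\nu$, $s_j>0$, turns the constraints of D into polynomial inequalities of moderate degree. In the uses below, $k$ is polynomial in $L$ and $d,\tau$ are moderate, so the resulting bounds are moderate.

**Lemma 7.** A consistent program D has a consistent point whose discrete coordinates have moderate binary length.

*Proof.* Adjoin the constraints $t_j^{-1}\le1$ for $j\in J$. Let $a_i$ denote the exponent vectors of all the constraint terms, and put
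$$C=\{r: a_i\cdot r\le0\text{ for all }i\}.$$
On $C$ we have $r_j\ge0$ for $j\in J$. Let $J_0$ consist of those $j\in J$ for which $r_j$ vanishes on $C$, and let $J_1=J\setminus J_0$. There is an integer vector $r\in C$ of polynomial length with $r_j\ge1$ for all $j\in J_1$.

For $j\in J_0$, Farkas' lemma expresses the $j$-th unit vector as $\sum\lambda_ia_i$, with rational $\lambda_i\ge0$ of polynomial length. At a consistent point every constraint term is at most 1. Therefore

$$t_j=\prod_i(u_i/c_i)^{\lambda_i}\le\prod_ic_i^{-\lambda_i}, \tag{1}$$

and $t_j$ has moderate length.

Fix a consistent point $t^*$. Let $\Omega$ be the set of positive real points which satisfy the posynomial constraints and agree with $t^*$ on $J_0$. It suffices to find $t\in\Omega$ whose coordinates in $J_1$ are rational numbers of moderate length. For let $Q$ be the product of their denominators, and replace every $t_j$ by $t_jQ^{r_j}$. No constraint term increases and the coordinates in $J_0$ are unchanged. Those in $J_1$ become integers of moderate length.

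The set $\log\Omega$ is convex [1, Lemma 4]. Suppose $g_k=1$ throughout $\Omega$. For $t,t'\in\Omega$, evaluation at their geometric mean gives
$$1=\sum\sqrt{u_i(t)u_i(t')}\le\tfrac12\sum\bigl(u_i(t)+u_i(t')\bigr)=1,$$
the sums being over the terms of $g_k$. Hence each of these terms is constant on $\Omega$. Let $I$ index the terms of all such constraints. Each remaining constraint is strict at some point of $\Omega$, and all of them are strict at the geometric mean of those points. It follows that the affine hull of $\log\Omega$ is a translate of

$$V=\{z: a_i\cdot z=0\ (i\in I),\ \ z_j=0\ (j\in J_0)\}. \tag{2}$$

The projection $V'$ of $V$ on the coordinates $J_1$ has a rational basis of polynomial length. By the Hermite normal form there is a unimodular matrix $U$ with $UV'=\mathbb R^e\times\{0\}$, such that $U$ and $U^{-1}$ have polynomial length. Put
$$y_h=\prod_{j\in J_1}t_j^{U_{hj}}.$$
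This change of variables and its inverse carry positive rational points of moderate length to points of the same kind. The image of $\Omega$ has the form $\Omega'\times\{y^*\}$, where $\Omega'\subset\mathbb R^e$ has non-empty interior.

Each coordinate of $y^*$ is rational, as is seen by evaluating it at $t^*$. It is also the only point of a projection of the image. By (R1) it is a root of a non-zero integer polynomial with coefficients of moderate length. The rational root theorem shows that it has moderate length.

If $e>0$, describe $\Omega'$ without quantifiers by (R1). Choose an interior point at which none of the non-zero polynomials in the description vanishes. Their signs at this point define a subset of $\Omega'$ by strict inequalities. By (R2) this subset contains a rational point of moderate length. Transforming back gives the required $t$. ∎

**Theorem 3.** Consistency of discrete geometric programs with rational data is NEXP-complete, and so are the restricted problems of Theorems 1 and 2. With at most one discrete variable it is decidable in deterministic time $2^{L^{O(1)}}$.

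*Proof.* Guess the discrete coordinates within the bound of Lemma 7, and decide by (R1) whether suitable continuous coordinates exist. This proves membership in NEXP, and hardness has been shown.

With no discrete variable, (R1) decides the question. With one, eliminate all the other variables. The result is a condition on the signs of finitely many polynomials in one variable. It suffices to test the integer 1 and the integers within distance 1 of their real roots. Root isolation and these tests take moderate time. ∎

Thus the number two in Theorem 1 cannot be lowered unless deterministic and nondeterministic exponential time coincide. The posynomial form is also essential to Theorem 3.

**Corollary 1.** No algorithm decides consistency of discrete geometric programs to which a single constraint $b\le a+1$ has been adjoined.

*Proof.* Solvability of the systems $\Sigma$ in non-negative integers is undecidable [18]. To $\Sigma'$ adjoin the posynomial constraints $400\le b$ and $a+1\le b$, and the one further constraint $b\le a+1$. Then $(a,b)=(B-1,B)$ with $B\ge400$ arbitrary. By Lemma 6 the program is consistent exactly when $\Sigma$ is solvable. ∎

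## 7. The question of linearization.

Two small examples show how the theorems of [1] fail for integers.

*Example 1.* For a positive integer $s$, minimize $t_1+t_2$ over positive integers subject to $t_1t_2\ge4s^4-s^2$. The constraint can be met strictly. If $t_1+t_2<4s^2$ then $t_1t_2\le4s^4-2s^2$. So the minimum is $4s^2$, and it is attained at the points $(2s^2+j,\,2s^2-j)$ with $|j|\le s$.

A condensed objective $(t_1/\epsilon_1)^{\epsilon_1}(t_2/\epsilon_2)^{\epsilon_2}$, with $\epsilon_1+\epsilon_2=1$, is less than $t_1+t_2$ unless $\epsilon_1=t_1/(t_1+t_2)$. Hence the maximum of a finite family of condensed objectives has the correct minimum only if the family has at least $2s+1$ members. For continuous variables one member suffices [1, Theorem 2].

*Example 2.* Minimize $t_3$ over positive integers subject to $t_1^2=t_2^2t_3$ and $t_3\ge2$. The minimum is 4. If the constraint functions are multiplied by any $\theta$ with $1/2<\theta<1$, then $t_3=2$ becomes possible through rational approximation of $\sqrt2$. Thus the subinfimum in the sense of [1] is 2. The gap excluded by [1, Theorem 5] occurs already for a monomial program.

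These examples leave open the possibility of some quite different method. Let a *linearization* be any algorithm which converts a discrete geometric program to a mixed-integer linear program with rational data, so that one is consistent if and only if the other is. No relation between the variables of the two programs is required.

**Theorem 4.** There is a linearization of all programs D which runs in time $2^{L^{O(1)}}$. On the other hand, there is a constant $\gamma>0$ such that the following statements hold for each of the two classes of programs in Theorems 1 and 2.

(a) Neither consistency nor inconsistency can be recognized by a nondeterministic machine in time $2^{O(L^\gamma)}$.

(b) No linearization runs in time $2^{O(L^\gamma)}$.

*Proof.* By Theorem 3 the consistent programs, padded to a suitable length $2^{L^{O(1)}}$, form a language in NP. Integer linear programming is NP-complete [16]. This proves the first assertion.

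By the nondeterministic time hierarchy theorem [19], some language $\Lambda_1$ in NEXP is not accepted in nondeterministic time $O(2^n)$. Let $\Lambda_2$ consist of the words $x$ which encode a nondeterministic machine accepting $x$ within $4^{|x|}$ steps, where every machine has arbitrarily long codes. Then $\Lambda_2$ is in NEXP. Its complement is not accepted in nondeterministic time $O(2^n)$, since a long code of a machine doing so would belong to $\Lambda_2$ exactly when it did not.

Theorems 1 and 2 reduce both languages to each class of programs. Choose $\kappa$ so that these reductions give $L\le n^\kappa$ for large $n$, and put $\gamma=1/(2\kappa)$. A machine contradicting (a) would accept $\Lambda_1$, or the complement of $\Lambda_2$, in time $2^{O(\sqrt n)}$. This is impossible.

Consistency of rational mixed-integer linear programs is in NP. A linearization contradicting (b) would therefore give a machine contradicting (a). ∎

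Statement (a) also limits any duality theory for these programs. Whatever form a dual certificate of inconsistency is given, it cannot both exist for every inconsistent program and be verifiable in time $2^{O(L^\gamma)}$.
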